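# SYMMETRY-CORRECTED KERNEL ESTIMATORS IN NONPARAMETRIC BINOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much of the bias of a pooled proportion can be removed by using the counts alone, when the logits of the pooled probabilities are symmetric about a centre θ. This occurs when a logistic curve is kernel smoothed, and when there are symmetric litter effects. For fixed θ ≠ 0 and an unrestricted symmetric distribution, the largest shift of the centre that groups of $N$ subjects can leave undetectable is shown to be asymptotic to $C(\theta)\sqrt N\tanh^{2N}(\theta/4)$, with $C(\theta)$ explicit. Kernel estimators with exponentially small bias in $N$ are constructed. For logit curves bounded by Θ with bounded second derivative, and symmetric litter effects whose mass does not all escape to infinity, the minimax mean squared error (MSE) at an interior point, from $K$ doses, has order $K^{-4/5}+N\tanh^{4N}(\Theta/4)$ when Θ is below a critical value. Above that value, which corresponds to a response probability of about 3.5%, this rate is not attainable.

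KEYWORDS: Binomial regression, Kernel, Litter effect, Minimax risk, Weighting

## 1 Introduction

In a dose response experiment, $N$ subjects are observed at each of $K$ doses, and the response probability $p(x)$ is estimated by pooling the proportions near $x$. Okumura and Naito (2004) weighted the kernel by the inverse of the variance $v=p(1-p)$. They found that estimating the weights causes a bias of order $1/N$, and they corrected this term. In their Section 4.2 they also noticed that, on a logistic curve, their ideal estimator and the unweighted estimator have leading biases of equal size and opposite sign.

The weighting halfway between the two is exactly unbiased for a logistic curve pooled symmetrically, whatever the slope and the bandwidth. Its weights are unknown, however. We therefore ask how closely any function of the pooled counts can imitate it, and how many subjects per dose are needed. The same question arises when each dose is given to a litter having its own random effect on the logit scale [Williams (1982)]. The usual smoothers, including local logistic regression [Fan et al. (1995)], then estimate an attenuated mean curve instead of the curve of the median litter [cf. Zeger et al. (1988)].

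Counts out of $N$ determine only $N$ moments of a mixing distribution, and so determine that distribution only to order $1/N$ in Wasserstein distance [Tian et al. (2017)]. Regression coefficients can be estimated with a distribution-free random intercept [Garcia and Ma (2016)], but the location of that intercept is our target. The closest results concern average effects in panel data. Chernozhukov et al. (2013) and Davezies et al. (2021) gave conditions under which identified sets shrink exponentially in $N$. Beyhum et al. (2026) obtained exponentially small bias under regularity conditions. For the present problem we go beyond such upper bounds and find the exact exponent, the power of $N$ and the constant, without assuming a density or a bounded support. We also locate the threshold beyond which this accuracy cannot be combined with the usual sampling error.

Three tools are borrowed. They are the Bernstein–Szegő construction of weighted extremal polynomials [Achieser (1956)], the separation of convex hypotheses [Donoho and Liu (1991)], and the use of complex analysis to bound dual polynomials [Moitra and Saks (2013)].

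Section 2 states the problem and defines the estimators. Section 3 gives the theorems, Section 4 makes comparisons, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Symmetry-corrected kernel estimators

Put $\sigma(t)=1/(1+e^{-t})$ and $x_i=(i-1)/(K-1)$, $i=1,\dots,K$. We observe independent counts with

$$Y_i\mid T_i\sim \mathrm{Bin}\big(N,\sigma(\eta(x_i)+T_i)\big),$$

where the unobserved $T_i$ has a distribution $\nu_i$ symmetric about zero. The target is $p(x)=\sigma(\eta(x))$. Ordinary binomial regression is the case $T_i=0$. For a symmetric kernel $\phi$, let $X_i=(x_i-x)/h$ and $w_i=\phi(X_i)/(Kh)$.

Let $Q_{\theta,\nu}$ be the distribution of a $\mathrm{Bin}(N,\sigma(\theta+T))$ count with $T\sim\nu$. Suppose for a moment that $T_i=0$, that $\eta$ is linear with slope $\beta$, and that the kernel window lies in $[0,1]$. As $K\to\infty$ with $h$ fixed, the $w_i$-weighted frequencies of the counts converge to $Q_{\theta,\nu}$. Here $\theta=\eta(x)$, and $\nu$ is the kernel rescaled by $\beta h$. The Nadaraya–Watson estimator and all four feasible estimators of Okumura and Naito are functions of these frequencies.

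For $P=\sigma(\theta+t)$ and $p=\sigma(\theta)$, we have the elementary identity

$$\frac{P-p}{\sqrt{P(1-P)}}=2\sqrt{p(1-p)}\,\sinh\frac t2 .$$

The right side is odd in $t$, so the ideal weights $v^{-1/2}$ recover $p$ exactly for every symmetric $\nu$ of bounded support. The mean of a feasible score, on the other hand, is a polynomial in $P$ of degree at most $N$. We seek a polynomial that is increasing and as nearly odd in $t$ as possible.

For $\theta\ne0$ put

$$s=\tanh\frac\theta2,\qquad u=\tanh\frac t2,\qquad y=\frac1{1-s^2u^2},\qquad \omega(t)=1-u^2 .$$

By Lemma 1, each real polynomial $R$ determines a unique polynomial $\psi_R$, of the same degree, such that

$$\tfrac12\{\psi_R(\sigma(\theta+t))+\psi_R(\sigma(\theta-t))\}=R(y).\tag{2.1}$$

It is computed by solving a triangular linear system. Let $Z$ have the arcsine distribution on $[0,1]$, and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, where $1\le n\le N$. Define

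$$\psi_{\theta,n}=\frac{\psi_R}{s\,E[R(Z)]},\qquad\text{where }R(y)=\mathcal T_n\Big(\frac{2-s^2-2(1-s^2)y}{s^2}\Big),\tag{2.2}$$

and set $\psi_{0,n}(P)=2P-1$. If $\psi_{\theta,n}(P)=\sum_j a_jP^j$, our score is its unbiased estimator

$$\Psi_\theta(k)=\sum_j a_j\binom kj\Big/\binom Nj,\qquad k=0,\dots,N.$$

Suppose that $|\eta|\le\Theta$. Let $\mathcal G=\{j\Theta/J:j=-J,\dots,J\}$ with $J=\lceil\sqrt{Kh}\rceil$. The local constant estimator is $\tilde p_0(x)=\sigma(\tilde\theta)$, where $\tilde\theta$ minimizes $|\sum_iw_i\Psi_\theta(Y_i)|$ over $\mathcal G$. The local linear estimator is $\tilde p_1(x)=\sigma(\tilde l(0))$, where $\tilde l$ minimizes the norm of

$$U(l)=\sum_{|X_i|\le1} w_i\,(1,X_i)^T\,\Psi_{l(X_i)}(Y_i)$$

over affine functions $l$ with $l(\pm1)\in\mathcal G$. Ties are broken by any fixed rule.

## 3 Theoretical performances

### 3.1 The limit of bias correction

For $0<B\le\infty$, let $\mathcal S_B$ be the set of symmetric distributions on the real line concentrated on $|t|\le B$. The shifts of the centre that can go undetected, however many counts are observed, form the set

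$$D_N(\theta,B)=\{\delta:\ Q_{\theta,\nu}=Q_{\theta+\delta,\nu'}\text{ for some }\nu,\nu'\in\mathcal S_B\}.$$

We have $D_N(0,B)=\{0\}$, since the mean count equals $N/2$ exactly when the centre is zero. For $\theta\neq0$ put

$$b=\tanh\frac B2,\qquad c=\sqrt{1-s^2b^2},\qquad d=\sqrt{1-b^2},\qquad r=\frac{1-c}{1+c}.$$

**Theorem 3.1** *Fix $\theta\ne0$ and $0<B\le\infty$, and let*

$$\delta_N=\frac{32\sqrt{\pi cN}}{|s|(1+d)^2}\,r^N .$$

*For every $0<\varepsilon<1$ and all sufficiently large $N$,*

$$\{\delta:|\delta|\le(1-\varepsilon)\delta_N\}\subset D_N(\theta,B)\subset\{\delta:|\delta|\le(1+\varepsilon)\delta_N\}.$$

*For $B=\infty$ the formula reads*

$$\delta_N=\frac{32\sqrt{\pi N\operatorname{sech}(\theta/2)}}{\tanh(|\theta|/2)}\,\tanh^{2N}\frac\theta4 .$$

### 3.2 Mean squared errors

Fix $x\in(0,1)$, $\Theta>0$, $L>0$ and $0<\kappa<1$.

**Assumption 1** $\eta\in C^2[0,1]$, $|\eta|\le\Theta$ and $|\eta''|\le L$.

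**Assumption 2** Each $\nu_i$ is symmetric and $\int\omega\,d\nu_i\ge\kappa$.

**Assumption 3** $\phi$ is a bounded, symmetric, unimodal density on $[-1,1]$, and $0<h\le\min(x,1-x)$.

Assumption 2 prevents almost all litters from having response probabilities close to 0 or 1. The $\nu_i$ may change arbitrarily from dose to dose.

Put $\rho=\tanh^2(\Theta/4)$ and, for $\theta>0$,

$$\Lambda(\theta)=\tanh^2\frac\theta4\ \max_{\alpha\ge0}\Big\{\coth\frac{\theta+\alpha}4\,\Big(1+\operatorname{sech}\frac{\theta-\alpha}2\Big)\Big\}.\tag{3.1}$$

By Lemma 4, the equation $\Lambda(\Theta_c)=1$ has a unique solution. Numerically, $\Theta_c\approx3.31$ and $\sigma(-\Theta_c)\approx0.035$.

**Theorem 3.2** *There is $\lambda\in(0,1]$, depending only on $\Theta$ and equal to 1 if $\Theta<\Theta_c$, with the following property. Under Assumptions 1, 2 and 3, with $n=\lceil\lambda N\rceil$,*

$$\mathrm{MSE}[\tilde p_1(x)]\le C\Big\{h^4\|\eta''\|_\infty^2+\frac1{Kh}+n\rho^{2n}\Big\},$$

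*where $C$ depends only on $\Theta$, $\kappa$ and $\phi$. If the $\nu_i$ are all equal, the same bound holds for $\tilde p_0(x)$.*

Let $\mathcal R_{K,N}$ be the infimum, over all estimators of $p(x)$, of the largest MSE under Assumptions 1 and 2.

**Theorem 3.3** *The following statements hold, with constants independent of $K\ge2$ and $N\ge1$.*

*(i) For every $\Theta$, $\ \mathcal R_{K,N}\ge C^{-1}(K^{-4/5}+N\rho^{2N})$.*

*(ii) If $\Theta<\Theta_c$, then $\mathcal R_{K,N}\le C(K^{-4/5}+N\rho^{2N})$.*

*(iii) If $\Theta>\Theta_c$, there are $\varepsilon_0>0$ and a sequence $K=K_N\to\infty$ such that, for all large $N$,*

$$\mathcal R_{K,N}\ge K^{\varepsilon_0}(K^{-4/5}+N\rho^{2N}).$$

Theorems 3.2 and 3.3 give the required group size at once.

**Corollary 3.4** *Let $K\to\infty$. If $\Theta<\Theta_c$, then $\mathcal R_{K,N}=O(K^{-4/5})$ if and only if*

$$N\ge\frac{\frac45\log K+\log\log K}{2\log(1/\rho)}-O(1).$$

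*For every $\Theta$ this condition is necessary, and $N\ge C\log K$ is sufficient for some $C=C(\Theta)$.*

## 4 Asymptotic comparisons

By Lemma 3, the mean of our score converges as $n\to\infty$ to

$$u=\frac{P-p}{P(1-p)+p(1-P)}.$$

In the limit, the residual is thus weighted by the inverse probability that a subject of the group and a subject at the target give different responses. At $P=p$ this is proportional to the inverse variance weight of Okumura and Naito.

The usual route to an exponentially small bias would be to approximate this score uniformly by a polynomial. As a function of $2P-1$ it has a simple pole at $1/s$. Chebyshev's formula for approximating such a function [Achieser (1956)] shows that the best error has order $\tanh^N(|\theta|/4)$. The optimal exponent in Theorem 3.1 is twice as large, because only the even part of the error has to be small.

For example, at $p=0.1$ and $B=\infty$ we have $\delta_N=40\sqrt{0.6\pi N}\,4^{-N}$. Asymptotically, each additional subject divides the unavoidable error by four, while the error of uniform approximation is only halved.

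When the $T_i$ are known to vanish, a local logistic fit has no smoothing bias on logistic curves, since it uses the position of each dose. In that case Theorem 3.1 limits only rules based on pooled frequencies that must work for all symmetric kernel measures. With litter effects the lower bounds apply to every estimator.

Theorem 3.1 has no threshold, so the failure in Theorem 3.3(iii) is caused by sampling error. For rare responses, shifts exponentially larger than $\delta_N$ are identified but can still change the count distribution by less than $\rho^N$.

## 5 Concluding remarks

We have found the sharp asymptotic limit of correcting a pooled proportion for symmetric variation in the logit, and the minimax rate for $\Theta<\Theta_c$. For $\Theta\ge\Theta_c$ our bounds do not determine the exact rate. Unequal group sizes, the choice of bandwidth from the data and small-sample behaviour are not studied here.

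## Appendix

The proofs use four lemmas, which are stated and proved at the end. Replacing $Y$ by $N-Y$, we may take $\theta>0$. The letter $C$ denotes positive constants that may change from line to line.

Let $I=[1,c^{-2}]$, the closure of the range of $y$ for $|t|\le B$. For complex $y$, choose $z$ with $0<|z|\le1$ such that

$$y=\frac{(1-rz)(1-r/z)}{(1-r)^2},\qquad\text{and put } G(y)=\frac r{|z|}.$$

As $z=e^{i\varphi}$ runs over $0\le\varphi\le\pi$, $y$ increases through $I$. The segment $r\le z\le1$ corresponds to $0\le y\le 1$. Thus $G=r$ on $I$ and $G(0)=1$.

The number $r/z$ is a root of largest modulus of $X^2-\{1+r^2-(1-r)^2y\}X+r^2$. Hence $G$ is jointly continuous in $(r,y)$, also at $r=0$. Differentiation gives, for $0\le\zeta<1$,

$$(\log G)'(\zeta)=-\{(1-\zeta)(c^{-2}-\zeta)\}^{-1/2},\qquad 1-\zeta\le G(\zeta)\le e^{-c\zeta}.\tag{A.1}$$

Write $f_R(t)=\psi_R(\sigma(\theta+t))$, so that $\int f_R\,d\nu=\int R(y)\,d\nu$ for symmetric $\nu$. We often use

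$$f_R'=\tfrac12\,\omega\,\partial_u\psi_R,\qquad e^{-|a|}\omega(t)\le\omega(t+a)\le e^{|a|}\omega(t).\tag{A.2}$$

**Proof of Theorem 3.1.**

*Step 1: extremal polynomials.* Let $q=(c-d)/(c+d)\in(0,1]$ and

$$S(z)=\frac{(1-r)(1+qz)}{(1+q)(1-rz)},\qquad S_N(z)=(1-r^Nz^N)S(z).$$

Both $\omega y=\{1-(1-s^2)y\}/s^2$ and $(1+qz)(1+q/z)/(1+q)^2$ are affine in $y$, and they agree at $z=\pm1$. Therefore $\omega=S(z)S(1/z)$. Substitution gives $S(r)=(1+d)/2$.

The function $S_N$ is a polynomial of degree $N$ with positive coefficients. Hence

$$R_\pm(y)=\tfrac12S_N(z)S_N(1/z)\pm\tfrac14\{z^{-N}S_N(z)^2+z^NS_N(1/z)^2\}$$

are polynomials in $y$ of degree at most $N$. On $I$, with $\chi=N\varphi/2-\arg S_N(e^{i\varphi})$,

$$R_+=|1-r^Nz^N|^2\,\omega\cos^2\chi,\qquad R_-=|1-r^Nz^N|^2\,\omega\sin^2\chi.\tag{A.3}$$

For $r\le z\le1$ we have $S_N(1/z)=O(N)$. So on $[0,1]$,

$$R_\pm=\pm\tfrac14r^{-N}G^NS_N(z)^2+O(N^2).$$

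Substitute $\zeta=a/N$ in the arcsine integral. By (A.1) and dominated convergence,

$$E[G(Z)^NS_N^2]\sim \frac{S(r)^2}{\pi\sqrt N}\int_0^\infty e^{-ca}a^{-1/2}da=\frac{S(r)^2}{\sqrt{\pi cN}}.$$

It follows that

$$\tfrac12\,s\,E[R_\pm(Z)]\sim\pm1/\delta_N.\tag{A.4}$$

*Step 2: the second inclusion.* By Lemma 2, (A.2) and (A.4),

$$f_{R_\pm}'(t)=\pm\{1+o(1)\}\,\omega(t)/\delta_N .$$

This is uniform on the real line if $B=\infty$, and on a fixed neighbourhood of $[-B,B]$ otherwise.

First let $B=\infty$, and suppose that $Q_{\theta,\nu}=Q_{\theta+\delta,\nu'}$. Take $f=f_{R_+}$ if $\delta<0$, and $f=f_{R_-}$ if $\delta>0$. Polynomials in $P$ of degree at most $N$ have the same mean under the two mixing distributions. Thus (A.2) and (A.3) give

$$0\le\int f\,d\nu=\int f(t+\delta)\,d\nu'\le\Big[(1+r^N)^2-\{1+o(1)\}\frac{1-e^{-|\delta|}}{\delta_N}\Big]\int\omega\,d\nu'.$$

The last integral is positive, so $|\delta|\le\{1+o(1)\}\delta_N$.

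For finite $B$, the case just proved shows that $D_N(\theta,B)$ shrinks to zero. The shifted points then lie in the required neighbourhood of $[-B,B]$, and the same inequality applies.

*Step 3: an extremal inequality.* We claim that if $\deg R\le N$ and $0\le R\le\omega$ on $I$, then

$$(1-r^N)^2|R(\zeta)|\le R_+(\zeta),\qquad 0\le\zeta\le1.\tag{A.5}$$

Put $\bar R=(1-r^N)^2R$. If $B<\infty$, then $q<1$ and $\chi$ runs continuously from $0$ to $N\pi/2$. Choose points $y_0<\dots<y_N$ of $I$ at which $\chi=j\pi/2$. By (A.3), both $(-1)^j(R_+-\bar R)$ and $(-1)^j(\bar R-R_-)$ are nonnegative at $y_j$. The $j$-th Lagrange basis polynomial has sign $(-1)^j$ to the left of $I$. Hence $R_-\le\bar R\le R_+$ on $[0,1]$.

If $B=\infty$, then $q=1$, and $\chi$ extends continuously to $\chi(\pi)=(N-1)\pi/2$. The polynomials $\bar R$ and $R_\pm$ vanish at $c^{-2}$. They are therefore divisible by the affine function $\omega y$, which is positive to the left of that point. The same argument applies to the quotients, of degree at most $N-1$, with $N$ nodes.

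In both cases $R_++R_-=S_N(z)S_N(1/z)>0$ on $[0,1]$, and (A.5) follows.

*Step 4: the first inclusion.* Suppose that $|\delta|\le(1-\varepsilon)\delta_N$ and $\delta\notin D_N(\theta,B)$. The vectors of the first $N$ moments of $P$ under the two centres form disjoint convex sets. By separation, there is a nonconstant polynomial $\psi_R$ of degree at most $N$ such that

$$\int f_R\,d\nu\ge0\ge\int f_R(t+\delta)\,d\nu'\qquad\text{for all }\nu,\nu'\in\mathcal S_B.$$

Taking two-point distributions, we get for $|t|\le B$

$$0\le R(y)\le\tfrac12\{f_R(t)-f_R(t+\delta)+f_R(-t)-f_R(-t+\delta)\}.\tag{A.6}$$

By (A.2), $\sup_{|t|\le B}R/\omega$ is finite. It is positive because $R\not\equiv0$, and we scale it to be 1.

Now (A.4), (A.5) and Lemma 2 give $|f_R'|\le\{1+o(1)\}\omega/\delta_N$ for $|t|\le B+|\delta|$, where $o(1)$ does not depend on $R$. Inserting this in (A.6) yields

$$1\le\{1+o(1)\}\frac{e^{|\delta|}-1}{\delta_N}\le\{1+o(1)\}(1-\varepsilon),$$

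which is false for large $N$. ∎

**Proof of Theorem 3.2.** Take $\lambda$ from Lemma 3. Since the MSE is at most 1, we may assume that $n$ and $Kh$ exceed any fixed constant. Then $\sum w_i\le C$ and $\sum w_i^2\le C/(Kh)$, and the eigenvalues of $\sum w_i(1,X_i)^T(1,X_i)$ lie in $[1/C,C]$. Put

$$e_0=h^2\|\eta''\|_\infty+(Kh)^{-1/2}+\sqrt n\rho^n,\qquad m_\nu(\vartheta,\theta)=\int\psi_{\vartheta,n}(\sigma(\theta+t))\,d\nu .$$

For $|\vartheta|,|\theta|\le\Theta$, Lemma 3, (A.2) and Assumption 2 give

$$|m_{\nu_i}(\vartheta,\vartheta)|\le C\sqrt n\rho^n,\qquad \kappa e^{-2\Theta}/4\le\partial_\theta m_{\nu_i}(\vartheta,\theta)\le1.\tag{A.7}$$

Let $l_0$ be the affine function with $l_0(\pm1)=\eta(x\pm h)$. Then $|\eta(x+hX)-l_0(X)|\le e_0$ for $|X|\le1$. By (A.7), for each candidate $l$,

$$E\Psi_{l(X_i)}(Y_i)=a_i\{l_0(X_i)-l(X_i)\}+O(e_0),\qquad 1/C\le a_i\le1 .$$

Identifying an affine function with its two coefficients, we obtain

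$$C^{-1}\|l-l_0\|-Ce_0\le\|EU(l)\|\le C\|l-l_0\|+Ce_0 .$$

Let $l_1$ be a candidate nearest to $l_0$, so that $\|EU(l_1)\|\le Ce_0$. Suppose that $\tilde l=l$, and that $\|l-l_0\|$ exceeds a sufficiently large multiple of $e_0$. Since $\|U(l)\|\le\|U(l_1)\|$, one of these two vectors differs from its mean by at least $\|l-l_0\|/C$. The scores are bounded by Lemma 3. By Hoeffding's inequality, this event has probability at most $C\exp(-Kh\|l-l_0\|^2/C)$.

The candidates lie in a lattice with mesh of order $(Kh)^{-1/2}$. Hence

$$E\|\tilde l-l_0\|^2\le Ce_0^2+C\sum_l\|l-l_0\|^2e^{-Kh\|l-l_0\|^2/C}\le Ce_0^2 ,$$

which proves the bound for $\tilde p_1$.

Now let all $\nu_i=\nu$, and write $l_0(X)=\theta_0+\beta X$, where $|\beta|\le\Theta$. Let $\mu$ be the distribution of $T+\beta X$, with $T\sim\nu$ and $X\sim\phi$ independent. It is symmetric, and $\int\omega\,d\mu\ge\kappa e^{-\Theta}$. The function $X\mapsto\phi(X)m_\nu(\vartheta,l_0(X))$ has uniformly bounded variation, so its Riemann sum has error $O(1/(Kh))$. Therefore

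$$E\sum_iw_i\Psi_\vartheta(Y_i)=m_\mu(\vartheta,\theta_0)+O(e_0).$$

Since (A.7) holds for $\mu$ with a smaller $\kappa$, the preceding argument in one dimension proves the bound for $\tilde p_0$. ∎

**Proof of Theorem 3.3.** Part (ii) follows from Theorem 3.2 with $h=\min(x,1-x)K^{-1/5}$.

For the lower bounds, fix a $C^2$ function $g$ with values in $[0,1]$, support in $[-1,1]$ and $g(0)=1$. For $0<\delta\le\Theta$ compare

$$\eta_0\equiv\Theta,\qquad \eta_1=\Theta-\delta\,g\Big(\frac{\cdot-x}{C_0\sqrt\delta}\Big).$$

Both satisfy Assumption 1 if $C_0$ is large, and they differ at no more than $C(K\sqrt\delta+1)$ doses. By Le Cam's two-point bound, $\mathcal R_{K,N}\ge\delta^2/C$ whenever admissible litter distributions can be chosen under the two curves so that the Kullback–Leibler divergence between the samples is bounded.

First take all litter distributions normal, with a fixed small variance. Even if the logits were observed, the divergence would be at most $C(K\sqrt\delta+1)\delta^2$. The choice $\delta=\Theta K^{-2/5}$ gives $\mathcal R_{K,N}\ge K^{-4/5}/C$.

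From now on take $\theta=\Theta$ and $B=\infty$, so that $r=\rho$. Let $a=(1-\kappa)/2$, let $\nu_0$ be the point mass at zero, and let $\nu_L$ be the standard logistic distribution. All members of the convex set

$$\mathcal N=\{\kappa\nu_0+a\nu_L+a\nu:\nu\in\mathcal S_\infty\}$$

satisfy Assumption 2. Under $\nu_L$, with any centre in $[-\Theta,\Theta]$, the density of $P$ is at least $e^{-\Theta}$. Thus for members of $\mathcal N$ each count has probability at least $ae^{-\Theta}/(N+1)$. Bounding the divergence by the $\chi^2$ distance, we get for any two such count distributions

$$\mathrm{KL}(Q,Q')\le CN\|Q-Q'\|_1^2.\tag{A.8}$$

Define

$$\tau(\delta)=\inf_{\mu,\mu'\in\mathcal N}\|Q_{\Theta,\mu}-Q_{\Theta-\delta,\mu'}\|_1 .$$

If $\tau=\tau(\delta)>0$, separation gives a score $\Psi$ with $|\Psi|\le1$ whose mean under any $Q_{\Theta,\mu}$ exceeds its mean under any $Q_{\Theta-\delta,\mu'}$ by at least $\tau$. Write its binomial mean as $\psi_R(P)$, and put $F=\sup|f_R'|$ and $M=\max_IR-\min_IR$. Undoing the shift changes a mean by at most $\delta F$. Hence $\tau\le a\int R\,d(\nu-\nu')+\delta F$ for all $\nu,\nu'\in\mathcal S_\infty$, that is,

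$$\tau+aM\le\delta F.\tag{A.9}$$

In particular $F>0$, and so $M>0$.

Lemma 2, applied to $\{R-R(1)\}/M$, gives $F\le CMr^{-N}N^{-1/2}$. By (A.9), $\tau(\delta)>0$ therefore forces $\delta\ge\sqrt Nr^N/C$. If $\delta$ is a sufficiently small multiple of $\sqrt Nr^N$, then $\tau=0$ for the shift at every dose. By (A.8) the total divergence can be made arbitrarily small, and (i) follows.

For (iii), put $\ell(P)=|P|+|1-P|$. Since $|\Psi|\le1$, we have $|\psi_R(P)|\le\ell(P)^N$ for complex $P$. Since $\Lambda(\Theta)>1$, Lemma 4 and continuity give $\alpha>0$, $\alpha\ne\Theta$, such that at $t=-\alpha+i\pi$

$$G(y)>\ell(\sigma(\Theta+t))=\Big|\coth\frac{\Theta-\alpha}2\Big|\ge\coth\frac{\Theta+\alpha}2=\ell(\sigma(\Theta-t)).$$

By continuity and the open mapping theorem, there are $\gamma<1$ and a closed disc $D$ in $0<|z|<1$ on which both values of $\ell$ are at most $\gamma G$. These depend only on $\Theta$. By (2.1), and because $|R(1)|\le1\le\ell$, the polynomial $A(z)=z^N\{R(y)-R(1)\}$ satisfies

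$$|A|\le2(\gamma r)^N\ \text{ on }D,\qquad |A|\le M\ \text{ on }|z|\le1 .$$

Suppose that $\tau\ge r^N$, and put $M'=\delta F/a$. By (A.9), $M'\ge\max(M,r^N)$. The subharmonic function $\log(|A|/(2M'))$ is then at most $0$ on the unit disc and at most $N\log\gamma$ on $D$. Comparison with the harmonic measure of $D$ gives a number $\gamma_1<1$, depending only on $\Theta$, such that $|A|\le2M'\gamma_1^N$ on $|z|\le\sqrt r$.

Define $\varepsilon>0$ by $e^{-2\varepsilon}=\max(\gamma_1,\sqrt r)$. For $y\in[0,c^{-2}]$ we have $|z|\ge r$. Treating $|z|\le\sqrt r$ and $|z|>\sqrt r$ separately, we get

$$\max_{[0,c^{-2}]}|R-R(1)|\le2M'r^{-N}e^{-2\varepsilon N}.$$

Markov's inequality for polynomials bounds $|R'|$ and $|R''|$ on this interval by $CN^4$ times this maximum. Differentiating the formula in Lemma 1 now gives

$$F\le CN^4\,\delta F\,r^{-N}e^{-2\varepsilon N}.$$

For large $N$ this is impossible if $\delta\le r^Ne^{\varepsilon N}$. Hence $\tau(\delta)<r^N$ for all such $\delta$.

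Take $\delta=r^Ne^{\varepsilon N}$ and $K=\lceil r^{-5N/2}e^{-\varepsilon N}\rceil$. Since $e^\varepsilon\le r^{-1/4}$, we have $\delta\to0$ and $K\to\infty$. Choose the litter distributions dose by dose, taking them equal where $\eta_0=\eta_1$. By (A.8), the total divergence is at most

$$CN(K\sqrt\delta+1)r^{2N}\le CN(e^{-\varepsilon N/2}+r^{2N})\to0 .$$

Thus $\mathcal R_{K,N}\ge r^{2N}e^{2\varepsilon N}/C$, whereas $K^{-4/5}+Nr^{2N}\le Cr^{2N}e^{4\varepsilon N/5}$. As $\log K=O(N)$, this proves (iii). ∎

**Lemma 1** *For $\theta\ne0$, (2.1) is a linear bijection between real polynomials which preserves the degree, and*

$$\psi_R=R(y)+su\,H(y),\qquad H(y)=y\,E\Big[\frac{R(Z)-R(y)}{y-Z}\Big].$$

**Proof of Lemma 1** Put $\xi=su$ and $a_\pm=1/(1\pm\xi)$. Then $a_+=\{1-s(2P-1)\}/(1-s^2)$ is a nonconstant affine function of $P$, and $t\mapsto-t$ exchanges $a_+$ and $a_-$. Since $a_++a_-=2y$ and $a_+a_-=y$, the sum $a_+^j+a_-^j$ is a polynomial in $y$ of degree exactly $j$. This proves the first assertion.

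As a function of $\xi$, $\psi_R$ is bounded and analytic for $\mathrm{Re}\,\xi\ge0$. Its real part at $\xi=i\beta$ is $R(\zeta)$, where $\zeta=1/(1+\beta^2)$. For $0<\xi<1$, Poisson's formula gives

$$\psi_R-R(y)=\frac\xi\pi\int_{-\infty}^\infty\frac{R(\zeta)-R(y)}{\xi^2+\beta^2}\,d\beta .$$

Here $1/(\xi^2+\beta^2)=y\zeta/(y-\zeta)$. Under the Cauchy distribution $\zeta\,d\beta/\pi$, the variable $\zeta$ is arcsine distributed. This proves the formula for $0<\xi<1$, and both sides are rational in $\xi$. ∎

**Lemma 2** *Fix $B$ and $\Theta$. Let $0<\theta\le\Theta$, $n\ge1$, $\deg R\le n$ and $|R|\le1$ on $I$. Then $|R|\le r^{-n}G^n$ in the complex plane, $E|R(Z)|\le Cr^{-n}n^{-1/2}$, and*

$$\partial_u\psi_R=s\{E[R(Z)]+O(r^{-n}n^{-3/2})\}$$

*on a convex complex neighbourhood of $[-b,b]$. The neighbourhood and the constants depend only on $B$ and $\Theta$.*

**Proof of Lemma 2** The first bound is the maximum principle for the polynomial $z^nR(y)$. The second follows from (A.1).

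Rescale $R$ so that $|R|\le G^n$. By the joint continuity of $G$, there are $0<\varepsilon<1/3$ and $\gamma<1$, independent of $\theta$, such that $G\le\gamma$ within distance $3\varepsilon$ of $I$. By Cauchy's estimate, $R$ and $R'$ are $O(\gamma^n)$ on the convex set of points within distance $2\varepsilon$ of $I$.

Let $y$ be within distance $\varepsilon$ of $I$, and consider

$$y\,\frac{R(\zeta)-R(y)}{y-\zeta}-R(\zeta)=\frac{\zeta R(\zeta)-yR(y)}{y-\zeta}.$$

For $1-2\varepsilon\le\zeta\le1$ this is $O(\gamma^n)$. For $0\le\zeta<1-2\varepsilon$ the denominator has modulus at least $\varepsilon$, so it is $O(\zeta e^{-cn\zeta}+\gamma^n)$. Taking expectations gives $H(y)=E[R(Z)]+O(n^{-3/2})$.

A fixed neighbourhood of $[-b,b]$ in the variable $u$ is mapped into this range of $y$. On a smaller neighbourhood, Cauchy's estimate gives $\partial_uH=O(n^{-3/2})$. The result now follows from

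$$s^{-1}\partial_u\psi_R=2suy^2R'(y)+H+u\,\partial_uH .\qquad∎$$

**Lemma 3** *Uniformly in $|\theta|\le\Theta$, $-1\le u\le1$ and $\nu\in\mathcal S_\infty$,*

$$\partial_u\psi_{\theta,n}=1+O(1/n),\qquad\Big|\int\psi_{\theta,n}(\sigma(\theta+t))\,d\nu\Big|\le C\sqrt n\,\tanh^{2n-1}\frac{|\theta|}4 .$$

*There is $\lambda\in(0,1]$, depending only on $\Theta$ and equal to 1 if $\Theta<\Theta_c$, such that $|\Psi_\theta(k)|\le C$ for all $k$, $N$ and $|\theta|\le\Theta$ when $n=\lceil\lambda N\rceil$.*

**Proof of Lemma 3** The case $\theta=0$ is immediate. Let $\theta>0$ and $B=\infty$, and rescale the polynomial in (2.2) as $R=r^n(z^n+z^{-n})/2$. Then $|R|\le r^n$ on $I$, and (A.1) gives

$$E[R(Z)]\ge\tfrac12E[(1-Z)^n]=\tfrac12\,4^{-n}\binom{2n}n\ge\frac1{4\sqrt n}.$$

The first two assertions follow from Lemma 2, (2.1) and $s\ge\sqrt r=\tanh(\theta/4)$.

Write $\ell=|P|+|1-P|$ and $m=2P-1$, so that $u=(m-s)/(1-sm)$. The estimate of $\partial_u\psi_{\theta,n}$ holds on a complex neighbourhood of $[-1,1]$, and $\psi_{\theta,n}$ is bounded at $u=0$. So for some $\varepsilon>0$ depending only on $\Theta$,

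$$|\psi_{\theta,n}(P)|\le C\qquad\text{when }\ell\le1+\varepsilon.\tag{A.10}$$

We next find a bound for all complex $P$. The zeros of $R$ lie in $I$ and $0<R(0)\le1$, so $|R'|\le n$ on $[0,1]$. For imaginary $\xi=su$, Lemma 1 therefore gives

$$|\psi_R-R(1)|\le n\,\frac{|\xi|^2+|\xi|}{1+|\xi|^2}.$$

Apply the maximum principle to $\{\psi_R-R(1)\}(1+\xi)/\xi$, which is bounded and analytic for $\mathrm{Re}\,\xi\ge0$. In that half-plane we get

$$|\psi_R-R(1)|\le2n\min(|\xi|,1).$$

For $\mathrm{Re}\,\xi<0$, use the identity $\psi_R(\xi)=2R(y)-\psi_R(-\xi)$ and the bound $|R(y)|\le G^n\le\{\Lambda(\theta)\ell\}^n$ from Lemma 4.

In either half-plane $\min(|\xi|,1)\le4s\ell$. Indeed, $|u|\le4\ell$ if $s|m|\le1/2$, and $1<2s\ell$ otherwise. Altogether,

$$|\psi_R|\le r^n+8ns\ell+2\Lambda(\theta)^n\ell^n.$$

Since $r\le s$, $\Lambda(\theta)\le2s$ and $\Lambda$ is increasing, it follows that

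$$|\psi_{\theta,n}(P)|\le Cn^{3/2}\{\ell+\Lambda(\Theta)^{n-1}\ell^n\}.\tag{A.11}$$

Choose $\lambda$ so that $\Lambda(\Theta)^\lambda(1+\varepsilon)^{\lambda-1}<1$. A small $\lambda$ always works, and $\lambda=1$ works if $\Theta<\Theta_c$. Then (A.10) and (A.11) give $|\psi_{\theta,n}|\ell^{-N}\le C(\ell^{-N}+1/N)$ for all $P$.

Finally, unbiasedness of the score means that

$$\sum_k\binom Nk\Psi_\theta(k)X^k=(1+X)^N\psi_{\theta,n}\Big(\frac X{1+X}\Big).$$

For $0<k<N$ put $a=k/N$, and apply Cauchy's formula on the circle $X=ae^{i\varphi}/(1-a)$. There $\ell^{-2}=1-4a(1-a)\sin^2(\varphi/2)$, and we obtain

$$\binom Nka^k(1-a)^{N-k}|\Psi_\theta(k)|\le\frac1{2\pi}\int_{-\pi}^\pi|\psi_{\theta,n}|\,\ell^{-N}d\varphi\le\frac C{\sqrt{Na(1-a)}}.$$

By Stirling's formula, the binomial probability on the left is at least $C^{-1}\{Na(1-a)\}^{-1/2}$. So $|\Psi_\theta(k)|\le C$. For $k=0$ and $k=N$ the scores are $\psi_{\theta,n}(0)$ and $\psi_{\theta,n}(1)$, which are bounded by (A.10). ∎

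**Lemma 4** *Let $B=\infty$, $\theta>0$, $P=\sigma(\theta+t)$ and $\ell=|P|+|1-P|$. Then $G(y)\le\Lambda(\theta)\ell$ whenever $\mathrm{Re}\,u\le0$ and $P$ is finite. At $t=-\alpha+i\pi$ with $0<\alpha\neq\theta$, the ratio $G/\ell$ equals $\tanh^2(\theta/4)$ times the expression maximized in (3.1). Moreover, $\Lambda$ is continuous and strictly increasing, and*

$$2\tanh^2(\theta/4)\le\Lambda(\theta)\le2\tanh(\theta/4).$$

**Proof of Lemma 4** By continuity it suffices to consider $t=-\alpha+i\beta$ with $\alpha>0$ and $|\beta|\le\pi$. Put

$$W=\sinh\frac t2,\qquad A_\pm=\cosh\frac{\theta\pm\alpha}2,\qquad a=\Big|\sin\frac\beta2\Big|.$$

Here $c^{-1}=\cosh(\theta/2)$ and $y=(1+W^2)/(1+c^2W^2)$. It follows that $z$ and $1/z$ are $(c^{-1}+iW)/(c^{-1}-iW)$ and its reciprocal, in some order.

We have $|W|^2=\sinh^2(\alpha/2)+a^2$ and $|\mathrm{Im}\,W|=a\cosh(\alpha/2)$. Hence the two numbers $|c^{-1}\pm iW|^2$ are $(A_++a)(A_-+a)$ and $(A_+-a)(A_--a)$. Also $\ell=A_-/(A_-^2-a^2)^{1/2}$. Therefore

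$$\frac{G(y)}{\ell}=r\Big(\frac{A_++a}{A_+-a}\Big)^{1/2}\Big(1+\frac a{A_-}\Big).$$

This increases in $a$, and its value at $a=1$ proves the first two assertions.

Both factors inside the maximum in (3.1) decrease for $\alpha\ge\theta$. So the maximum is attained in $[0,\theta]$, and $\Lambda$ is continuous. Taking $\alpha=\theta$ gives the lower bound on $\Lambda$. Bounding the two factors by $\coth(\theta/4)$ and 2 gives the upper bound.

For monotonicity, hold $\alpha-\theta$ fixed and increase $\theta$. The logarithmic derivative of $\tanh^2(\theta/4)\coth((\theta+\alpha)/4)$ is

$$\frac1{\sinh(\theta/2)}-\frac1{\sinh((\theta+\alpha)/2)},$$

which is positive for $\alpha>0$. The remaining factor is unchanged, so $\Lambda$ is strictly increasing. ∎
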